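\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\UCP}{\mathrm{UCP}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\EQ}{\mathrm{EQ}}

\title{On CNF formulas irredundant with respect to rules stronger than
unit clause propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\bigskip
\small
If no clause can be deleted from a CNF formula on $n$ variables without
weakening unit clause propagation (UCP), then the formula is known to be at
most $n^2$ times larger than any formula on which UCP gives the same results.
We show that every strengthening of UCP loses this guarantee. We consider all
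rules for deriving literals that extend UCP, are sound, are invariant under
renaming of literals, are monotone under adding and shortening of clauses,
and are applied exhaustively. For each such rule other than UCP, the
corresponding ratio can be $\Omega(2^{n/4})$. If every derived literal depends
on only polynomially many clauses, the lower bound improves to
$3^{n/2-o(n)}$, and there is a rule for which this is tight. For failed
literal elimination and for resolution of any fixed width at least two, the
largest ratio is $3^{n-o(n)}$, which exceeds the largest ratio $2^n$ for
logical equivalence.
\end{abstract}

\section{Introduction}

Clauses that are logically superfluous are often kept in a formula because
they help a propagation procedure. A simple way to keep such a formula small
is to delete clauses one at a time, as long as the results of the procedure
do not change under any partial assignment. We ask for which procedures this
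is guaranteed to produce a formula of nearly minimum size.

For unit clause propagation (UCP), the question was studied by
Savick\'y \cite{Sav23}. He calls two formulas \emph{ucp-equivalent} if UCP
gives the same result on them under each partial assignment, and a formula
\emph{ucp-irredundant} if none of its clauses can be deleted while preserving
ucp-equivalence. A ucp-irredundant formula on $n$ variables is at most $n^2$
times larger than a smallest ucp-equivalent one
\cite[Proposition~3.5]{Sav23}. This extends a bound of Ku\v{c}era and
Savick\'y \cite{KS20} for the propagation complete formulas of \cite{BMS12},
and the argument goes back to Hammer and Kogan \cite{HK93}. The main result of
\cite{Sav23} is an example with ratio $\Omega(n/\ln n)$. It becomes
$\Omega(n)$ if the Tur\'an systems of Pikhurko \cite{Pik24} are used in the
construction. It is also remarked in \cite{Sav23} that guarantees of this kind
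are rare, and that the ratio reaches $2^n$ for logical equivalence.

Many rules lie between UCP and full logical consequence, and each has its own
notions of equivalence and irredundancy. The best known is failed literal
elimination, which derives a literal $l$ whenever UCP refutes the assumption
$\neg l$. Consider the formulas
\begin{eqnarray*}
\phi_1 & = & (a \vee b) \\
\phi_2 & = & (a \vee b \vee c) \wedge (a \vee b \vee \neg c) \\
\phi_3 & = & (a \vee \neg b \vee c) \wedge (a \vee \neg b \vee \neg c) \;.
\end{eqnarray*}
Under any partial assignment, failed literal elimination finds all literals
implied by $\phi_1$ or by $\phi_2$, so it does not distinguish these two
formulas. However, it derives $a$ from $\phi_1 \wedge \phi_3$ and nothing from
$\phi_2 \wedge \phi_3$. The proof of the bound $n^2$ replaces each clause of a
small formula by a few clauses that simulate it, and the example shows that
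such a replacement can fail for a stronger rule. One could still hope for a
polynomial bound for some other rule, perhaps one only slightly stronger than
UCP.

Our main result is that no such rule exists. We define a \emph{propagation
rule} by five conditions. The rule is sound, it does not depend on the names
and signs of the variables, it is not weakened by adding or shortening
clauses, it uses unit clauses, and it continues with the simplified formula
after deriving a literal. It need not be efficient or even computable. For
every propagation rule other than UCP, an irredundant formula can be
$\Omega(2^{n/4})$ times larger than an equivalent formula. Hence, the
polynomial bound of \cite{Sav23} characterizes UCP among propagation rules.

For the usual rules, each derived literal depends on only polynomially many
clauses. Under this assumption we obtain bounds with the optimal base of the
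exponential. The ratio is at least $3^{n/2-o(n)}$ for every such rule other
than UCP. For the rule which derives the literals implied by at most $t$
clauses, it is $3^{(1-1/t)n+o(n)}$. For failed literal elimination, its nested
versions, and resolution of a fixed width at least two, it is $3^{n-o(n)}$,
although there are only $3^n$ clauses on $n$ variables. For these specific
rules our examples are satisfiable, while the examples for an arbitrary rule
are unsatisfiable. As in \cite{Sav23}, the ratio is measured in terms of $n$,
and the smaller formula is not required to have polynomial size.

The closest earlier result concerns unit refutation complete (URC) formulas,
in which UCP is required to detect all contradictions. By
\cite[Proposition~3.6]{KS20}, a formula on $4m$ variables which is irredundant
with respect to this property can have more than $2^{m-1}$ clauses, although
an equivalent URC formula has size $O(m)$. Adding one new literal to all
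clauses of both formulas turns this into an exponential ratio for failed
literal elimination. For this particular rule, our contribution is therefore
the exact base. Gwynne and Kullmann \cite{GK13} study the complexity of
minimizing formulas in which nested failed literal elimination detects all
contradictions. These works analyze specific procedures. The difficulty in
our setting is that the rule is unknown, and we have to show both that it
cannot distinguish two formulas and that it needs many clauses of one of them.

Propagation rules are introduced in Section~\ref{sec:prelim}.
Section~\ref{sec:equiv} defines the ratio and gives an upper bound on it, and
the results are stated in Section~\ref{sec:results}. The argument for an
arbitrary rule is in Section~\ref{sec:symmetry}. For the sharp bounds,
Section~\ref{sec:blowup} builds large formulas from a gadget of constant size
and Section~\ref{sec:gadget} shows that the gadget exists. The proofs are
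completed in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion}
contains open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{CNF formulas}

We fix an infinite set of variables and write $\Lambda$ for the set of all
literals on them. A clause is a finite set of literals on distinct variables,
$\bot$ is the empty clause, and a formula is a finite set of clauses. The size
$|\phi|$ of a formula is its cardinality. A formula is \emph{on} a set $V$ if
all its variables belong to $V$. An unsatisfiable formula implies every
literal.

A partial assignment $\alpha$ is also a finite set of literals on distinct
variables. Inside a formula, it stands for the corresponding unit clauses. In
particular, a finite set of variables $V$ can be read as the partial
assignment which sets all of them to $1$. The formula $\phi|_\alpha$ is
obtained from $\phi$ by deleting the clauses satisfied by $\alpha$ and the
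literals falsified by $\alpha$.

We write $\phi \preceq \psi$ if every clause of $\phi$ contains a clause of
$\psi$. This holds, for example, if $\phi \subseteq \psi$, and it implies
$\phi|_\alpha \preceq \psi|_\alpha$. A \emph{renaming} is a permutation $\pi$
of $\Lambda$ which commutes with negation. For formulas on disjoint sets of
variables, let
$$
\phi \otimes \psi = \{C \cup D \mid C \in \phi,\ D \in \psi\} \;.
$$
A literal used in this product stands for a unit clause. Finally, $K(V,j)$ is
the formula consisting of all clauses of length $j$ on $V$, so
$K(V,0)=\{\bot\}$.

\subsection{Propagation rules}

\begin{definition} \label{def:rule}
A \emph{propagation rule} is a map $P$ which assigns to each formula $\phi$
either a partial assignment or the set $\Lambda$, and which satisfies the
following.
\begin{itemize}
\item[(P1)] Every literal in $P(\phi)$ is implied by $\phi$.
\item[(P2)] $P(\pi\phi)=\pi P(\phi)$ for every renaming $\pi$.
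\item[(P3)] If $\phi \preceq \psi$, then $P(\phi) \subseteq P(\psi)$.
\item[(P4)] If $l$ is a unit clause of $\phi$, then $l \in P(\phi)$.
\item[(P5)] If $l \in P(\phi)$, then $P(\phi)=\{l\} \cup P(\phi|_l)$.
\end{itemize}
We say that $P$ \emph{derives} the literals in $P(\phi)$. A formula $\phi$ is
\emph{refuted} if $P(\phi)=\Lambda$ and \emph{inert} if $P(\phi)=\emptyset$.
\end{definition}

\begin{definition}
A propagation rule $P$ has \emph{short derivations} if there is a constant $c$
such that every literal derived from a formula on $n \ge 2$ variables is also
derived from a subformula of size at most $n^c$.
\end{definition}

A rule is usually described by an elementary step which yields literals. A run
repeats the step, each time simplifying the formula by one of the literals
obtained. It ends with $\Lambda$ if the step yields a literal whose variable
does not occur in the current formula. We use the following examples.
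\begin{itemize}
\item The step of $R_t$ yields every literal implied by at most $t$ clauses.
This is a form of relational consistency \cite{DvB97}. We have $R_1=\UCP$, and
$R_2$ also derives $a$ from $(a \vee b) \wedge (a \vee \neg b)$. The rule
$R_\infty$ derives all implied literals.
\item The rules $r_k$ of Kullmann \cite{Kul99,GK13} start with $r_1=\UCP$, and
the step of $r_k$ yields $l$ if $r_{k-1}$ refutes $\phi|_{\neg l}$. Thus $r_2$
is failed literal elimination.
\item The step of $\Res_w$ yields $l$ if resolution restricted to clauses of
length at most $w$ produces $l$ or $\bot$.
\end{itemize}
Each of these steps satisfies the analogues of (P1)--(P4). Moreover, if it
yields $l$ from $\phi$, then it yields $l$ from $\phi|_g$ for every literal
$g \ne l$. Hence, if the step yields nothing from $\phi|_\beta$, then $\beta$
contains all literals obtained in a run on $\phi$. The run therefore returns
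the least such $\beta$, or $\Lambda$ if there is none, and (P1)--(P5) follow.
A run has at most $n+1$ steps. For fixed finite $t$, $k$, and $w$, each step
depends on polynomially many clauses (for $r_k$ by induction on $k$), so these
rules have short derivations.

A partial assignment $\beta$ is called \emph{closed} for $\phi$ if
$\phi|_\beta$ is inert.

\begin{lemma} \label{lem:basic}
Every propagation rule $P$ has the following properties.
\begin{itemize}
\item[(a)] Assume that negating a variable $x$ leaves $\phi$ unchanged, for
example because $x$ does not occur in $\phi$. If $P$ derives a literal on $x$
from $\phi$, then $\phi$ is refuted.
\item[(b)] $P(\phi) \subseteq P(\phi \wedge \alpha)=\alpha \cup
P(\phi|_\alpha)$, with equality if $\alpha \subseteq P(\phi)$.
\item[(c)] Every formula containing $\bot$ is refuted.
\item[(d)] $P(\phi \wedge \alpha)$ is the least closed assignment for $\phi$
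which contains $\alpha$, and it is $\Lambda$ if no closed assignment
contains $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), both literals on $x$ are derived by (P2). Repeated use of (P5) shows
that $\alpha \subseteq P(\psi)$ implies $P(\psi)=\alpha \cup P(\psi|_\alpha)$.
Applying this to $\psi=\phi \wedge \alpha$ and to $\psi=\phi$, and using (P3)
and (P4), we get (b). A unit clause contains $\bot$, so (c) also follows from
(P3) and (P4).

If $\beta \supseteq \alpha$ is closed, then
$P(\phi \wedge \alpha) \subseteq P(\phi \wedge \beta)=\beta$. Conversely,
assume $\beta=P(\phi \wedge \alpha) \ne \Lambda$. Then
$\alpha \subseteq \beta$, and (b) applied to $\phi \wedge \alpha$ gives
$P(\phi|_\beta) \subseteq \beta$. No variable of $\beta$ occurs in
$\phi|_\beta$, so $\phi|_\beta$ is inert by (a). This proves (d).
\end{proof}

\begin{lemma} \label{lem:witness}
If $P \ne \UCP$ is a propagation rule, then some formula with all clauses of
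length at least two is not inert. Moreover, there is an integer $r$ such that
$K(W,2)$ is refuted whenever $|W| \ge r$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), a rule is determined by its inert formulas. An
inert formula has no clause of length less than two, and for UCP this
condition is also sufficient. Hence, some formula $\theta$ satisfies the
condition and is not inert for $P$. If $W$ is its set of variables, then
$\theta \preceq K(W,2)$. So $K(W,2)$ is not inert, and it is refuted by
Lemma~\ref{lem:basic}(a). By (P2) and (P3), we can take $r=|W|$.
\end{proof}

\section{$P$-equivalence and $P$-irredundancy}
\label{sec:equiv}

For $P=\UCP$, the following notions are those of \cite{Sav23}.

\begin{definition}
Formulas $\phi$ and $\psi$ are \emph{$P$-equivalent} if
$P(\phi \wedge \alpha)=P(\psi \wedge \alpha)$ for all partial assignments
$\alpha$. A formula $\phi$ is \emph{$P$-irredundant} if it is not
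$P$-equivalent to $\phi \setminus \{C\}$ for any $C \in \phi$. Let $\rho_P(n)$
be the maximum of $|\phi|/|\phi^*|$ over non-empty $P$-equivalent formulas
$\phi$, $\phi^*$ on a set of $n$ variables such that $\phi$ is
$P$-irredundant.
\end{definition}

By Lemma~\ref{lem:basic}, two formulas are $P$-equivalent if and only if they
have the same closed assignments. Every formula has a $P$-equivalent
$P$-irredundant subformula. By (P3), a $P$-irredundant formula is not
$P$-equivalent to any of its proper subformulas.

Counting clauses gives $\rho_P(n) \le 3^n$. For $R_\infty$, we obtain logical
equivalence and $\rho_{R_\infty}(n)=2^n$. Indeed, each clause of an
irredundant formula is the only clause falsified by some total assignment,
and the pair $K(V,n)$, $\{\bot\}$ with $|V|=n$ attains the bound, as observed
in \cite{Sav23}.

For finite $t$, the argument of \cite{HK93,KS20,Sav23} can be applied to
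$t$-tuples of clauses. We use Tarsi's lemma \cite{AL86}, which states that a
minimally unsatisfiable formula has more clauses than variables.

\begin{proposition} \label{prop:upper}
For every fixed $t \ge 1$, we have
$\rho_{R_t}(n)=O\bigl(n^{1+1/t}\,3^{(1-1/t)n}\bigr)$.
\end{proposition}

\begin{proof}
Let $\phi$ be $R_t$-irredundant and $R_t$-equivalent to a formula $\phi^*$ of
size $m$. Assume that $\beta$ is not closed for $\phi^*$. Then $\phi^*|_\beta$
has a subformula $\theta$ of size at most $t$ which implies a literal $l$,
while no proper subformula of $\theta$ implies a literal. One of $\theta$ and
$\theta \wedge \neg l$ is minimally unsatisfiable, so the set $U$ of the
variables of $\theta$ has size at most $t$.

Choose a set $S$ of at most $t$ clauses of $\phi^*$, none of them satisfied by
$\beta$, with $S|_\beta=\theta$. Let $\alpha$ consist of the negations of the
literals of $S$ on variables outside $U$. Then $\alpha \subseteq \beta$ and
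$S|_\alpha=\theta$, so
\begin{equation} \label{eq:trigger}
R_t(\phi \wedge \alpha)=R_t(\phi^* \wedge \alpha) \not\subseteq \beta \;.
\end{equation}
Since $\alpha$ is determined by $S$ and $U$, at most $(m+1)^t(n+1)^t$
assignments $\alpha$ arise in this way. For each of them, a run of $R_t$ on
$\phi|_\alpha$ uses at most $t(n+1)$ clauses of $\phi$. Let $\phi'$ consist of
all these clauses.

By (\ref{eq:trigger}), an assignment which is not closed for $\phi$ is not
closed for $\phi'$. The converse follows from $\phi' \subseteq \phi$. Hence,
the two formulas are $R_t$-equivalent and $\phi'=\phi$. We obtain
$|\phi| \le t(n+1)^{t+1}(m+1)^t$. Together with $|\phi| \le 3^n$, this gives
$$
|\phi|=|\phi|^{1/t}\,|\phi|^{1-1/t}
=O\bigl(m\,n^{1+1/t}\bigr)\,3^{(1-1/t)n}
$$
as required.
\end{proof}

\section{The results}
\label{sec:results}

Throughout the paper, the rule is fixed and the asymptotic estimates may
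depend on it. The main result requires nothing beyond
Definition~\ref{def:rule}.

\begin{theorem} \label{thm:unique}
For every propagation rule $P \ne \UCP$, we have
$\rho_P(n)=\Omega(2^{n/4})$. Consequently, UCP is the only propagation rule
for which $\rho_P(n)$ is bounded by a polynomial, or even by $2^{o(n)}$.
\end{theorem}

For rules with short derivations, the lower bound grows with the number of
clauses which the rule is able to combine.

\begin{theorem} \label{thm:short}
Let $P$ be a propagation rule with short derivations and let $t \ge 2$. Assume
that $P$ derives a literal from a formula $\theta$ in which no set of fewer
than $t$ clauses implies a literal. Then
$$
\rho_P(n) \ge 3^{(1-1/t)n-o(n)} \;.
$$
If $\theta$ is satisfiable, then this bound is achieved by satisfiable
formulas.
\end{theorem}

By Lemma~\ref{lem:witness}, a suitable $\theta$ for $t=2$ exists whenever
$P \ne \UCP$. Hence, $\rho_P(n) \ge 3^{n/2-o(n)}$ for every rule $P \ne \UCP$
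with short derivations. The next theorem shows that the base in
Theorem~\ref{thm:short} cannot be increased for any $t$.

\begin{theorem} \label{thm:exact}
For all fixed integers $t,k,w \ge 2$, we have
$$
\rho_{R_t}(n)=3^{(1-1/t)n+o(n)}, \qquad
\rho_{r_k}(n)=3^{n-o(n)}, \qquad
\rho_{\Res_w}(n)=3^{n-o(n)} \;.
$$
The same holds if only satisfiable formulas are considered.
\end{theorem}

The constructions share the following idea. We look for a base formula and a
few additional parts, such that the rule derives something only if all the
parts are present. Each part is guarded by its own group of variables and can
be switched on in $N$ different ways. The small formula guards the parts
separately, so its size is $O(N)$. The large formula lists all combinations
of the guards. We have to choose the parts so that the rule behaves in the
same way on both formulas even when a guard is only partially assigned.

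\section{A symmetry argument}
\label{sec:symmetry}

Let $P$ be an arbitrary propagation rule. A formula $\gamma$ on $V$ is called
\emph{critical on $V$} if $\gamma \wedge l$ is refuted for every literal $l$
on $V$. By Lemma~\ref{lem:basic}(b), if a formula contains such a $\gamma$ and
$P$ derives a literal on $V$ from it, then the formula is refuted.

\begin{definition}
A \emph{symmetric conflict} consists of a formula $\gamma$ critical on a set
$V$, a formula $\eta$ on $V$, and a renaming $\pi$ which moves only literals
on $V$, such that $\pi^2$ is the identity, $\pi\gamma=\gamma$, the formula
$\gamma \wedge \eta$ is not refuted, and the formula
$\gamma \wedge \eta \wedge \pi\eta$ is refuted.
\end{definition}

We prove that $\rho_P$ is exponential if a symmetric conflict exists and, for
a different reason, also if $P \ne \UCP$ and none exists.

\begin{proposition} \label{prop:conflict}
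If $P$ has a symmetric conflict, then $\rho_P(n)=\Omega(2^{n/2})$.
\end{proposition}

\begin{proof}
The formula $\gamma \wedge \eta$ is not refuted and $\gamma$ is critical, so
$\gamma \wedge \eta$ is inert. By (P2), $\gamma \wedge \pi\eta$ is inert as
well. For a literal $g$ on a variable outside $V$, let
$$
\chi=\gamma \wedge \eta \wedge (g \otimes \pi\eta) \;.
$$
Let $\zeta=\eta \wedge \pi\eta$ if $\chi$ is inert, and let $\zeta=\{\bot\}$
otherwise. By (P2), this does not depend on the choice of $g$.

Let $X$ and $Y$ be disjoint sets of $q=\lfloor (n-|V|)/2 \rfloor$ new
variables each. Let $\xi_X$ be the parity formula consisting of the $2^{q-1}$
clauses of $K(X,q)$ with an even number of negative literals, and define
$\xi_Y$ in the same way. Consider
\begin{eqnarray*}
\phi^* & = & \gamma \wedge (\xi_X \otimes \eta) \wedge (\xi_Y \otimes \pi\eta) \\
\psi & = & \gamma \wedge (\xi_X \otimes \xi_Y \otimes \zeta) \;.
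\end{eqnarray*}
We show that for every $\alpha$, the formula $\phi^*|_\alpha$ is inert if and
only if $\psi|_\alpha$ is inert. If $\alpha$ sets a variable of $V$, then both
are refuted. Assume that it does not. Each of the formulas $A=\xi_X|_\alpha$
and $B=\xi_Y|_\alpha$ is $\{\bot\}$, or a single unit clause, or a formula
which implies no literal. There are three cases.

\emph{One of $A$, $B$ implies no literal, or both are unit clauses.}
Let $\beta$ be a partial assignment of the unset variables of $X \cup Y$ which
satisfies all clauses of $A$ or all clauses of $B$. It simplifies both
$\phi^*|_\alpha$ and $\psi|_\alpha$ to subformulas of $\gamma \wedge \eta$ or
$\gamma \wedge \pi\eta$, which are inert. By Lemma~\ref{lem:basic}(b), every
literal derived from $\phi^*|_\alpha$ or $\psi|_\alpha$ belongs to $\beta$. In
the present case, no literal belongs to all such $\beta$, so both formulas are
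inert.

\emph{Both $A$ and $B$ are $\{\bot\}$.}
The two formulas are $\gamma \wedge \eta \wedge \pi\eta$ and
$\gamma \wedge \zeta$, and both are refuted.

\emph{One of $A$, $B$ is $\{\bot\}$ and the other is a unit clause $g$.}
Then $\phi^*|_\alpha$ is $\chi$ or $\pi\chi$, because $\pi\gamma=\gamma$ and
$\pi^2$ is the identity. Moreover,
$\psi|_\alpha=\gamma \wedge (g \otimes \zeta)$. If $\chi$ is inert, then
$\psi|_\alpha \preceq \chi$ and both formulas are inert. Otherwise,
$\psi|_\alpha$ contains the unit clause $g$ and neither is inert.

Hence, $\phi^*$ and $\psi$ are $P$-equivalent. Let $\phi$ be a $P$-equivalent
$P$-irredundant subformula of $\psi$. For $C \in \xi_X$ and $D \in \xi_Y$, let
$\alpha$ be the assignment of $X \cup Y$ which falsifies $C \cup D$. Then
$\phi|_\alpha$ is refuted, so it is not a subformula of $\gamma$. Since
$\alpha$ satisfies all other clauses of $\xi_X \otimes \xi_Y$, some clause of
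$\phi$ contains $C \cup D$. It follows that $|\phi| \ge 4^{q-1}$, while
$|\phi^*|=O(2^q)$.
\end{proof}

If there is no symmetric conflict, then the rule has to refute formulas all of
whose unsatisfiable subformulas are exponentially large. For a set $M$ of
disjoint pairs of variables, let $\EQ(M)$ consist of the clauses
$\neg x \vee y$ and $x \vee \neg y$ for all $\{x,y\} \in M$.

\begin{lemma} \label{lem:induction}
Assume that $P \ne \UCP$ has no symmetric conflict, and let $r$ be as in
Lemma~\ref{lem:witness}. If $|V| \ge 2q+r$ and $M$ is a set of $q$ disjoint
pairs in $V$, then $\EQ(M) \wedge K(V,q)$ is refuted.
\end{lemma}

\begin{proof}
We use induction on $q$. For $q \le 1$, the formula contains $\bot$ or two
complementary unit clauses. Let $q \ge 2$, choose a pair $e \in M$, and let
$$
M'=M \setminus \{e\}, \qquad \gamma=\EQ(M') \wedge K(V,q) \;.
$$
Let $W$ be the set of the variables of $V$ not covered by $M'$. Then
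$e \subseteq W$ and $|W| \ge r$.

First, we verify that $\gamma$ is critical on $V$. Let $l$ be a literal on
$x \in V$. If $x \in W$, then $\gamma|_l$ contains
$$
\EQ(M') \wedge K(V \setminus \{x\},q-1) \;,
$$
which is refuted by the induction hypothesis. If $\{x,y\} \in M'$, then $P$
derives from $\gamma \wedge l$ the literal $l'$ on $y$ with the same sign as
$l$. The formula $\gamma|_{\{l,l'\}}$ contains
$$
\EQ(M' \setminus \{\{x,y\}\}) \wedge K(V \setminus \{x,y\},q-2) \;,
$$
which is again refuted by the induction hypothesis. In both cases,
$\gamma \wedge l$ is refuted by Lemma~\ref{lem:basic}(b).

Assume for a contradiction that $\gamma \wedge \EQ(\{e\})$ is not refuted.
Choose an inclusion-maximal formula $\eta$ such that
$\EQ(\{e\}) \subseteq \eta \subseteq K(W,2)$ and $\gamma \wedge \eta$ is not
refuted. Let $\pi$ exchange two variables of $W$ or negate one variable of
$W$. Then $\pi^2$ is the identity and $\pi\gamma=\gamma$. Since there is no
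symmetric conflict, $\gamma \wedge \eta \wedge \pi\eta$ is not refuted, and
maximality gives $\pi\eta \subseteq \eta$. These renamings generate a group
which is transitive on the clauses of $K(W,2)$. As $\eta$ is non-empty, we get
$\eta=K(W,2)$. This formula is refuted by the choice of $r$, a contradiction.
\end{proof}

\begin{proposition} \label{prop:no-conflict}
If $P \ne \UCP$ has no symmetric conflict, then $\rho_P(n)=\Omega(2^{n/4})$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:induction} with $|V|=n$ and $q=\lfloor (n-r)/2 \rfloor$,
and let $\phi$ be a minimal refuted subformula of $\EQ(M) \wedge K(V,q)$. Then
$\phi$ is $P$-irredundant and $P$-equivalent to $\{\bot\}$.

A uniformly random model of $\EQ(M)$ is given by one independent bit for each
pair and for each uncovered variable. A clause of length $q$ involves at least
$q/2$ of these bits, so it is falsified with probability at most $2^{-q/2}$.
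Since $\phi$ is unsatisfiable by (P1), we have $|\phi| \ge 2^{q/2}$.
\end{proof}

\section{Formulas built from a gadget}
\label{sec:blowup}

The guards in the previous section are switched on by total assignments of a
group of variables. In order to reach the base $3$, we use partial
assignments. We split each group into blocks of a constant size $b$ and take
all clauses of one length in each block. Such layers of clauses are familiar
from estimates of the number of prime implicants \cite{CM78}. Condition (G3)
below ensures that an unfinished block hides the guarded part from the rule.

We say that a formula $\phi$ \emph{fixes} a set of variables $V$ if
$V \subseteq P(\phi)$. In particular, a refuted formula fixes every set.

\begin{definition} \label{def:gadget}
A \emph{$(t,b)$-gadget} for $P$ consists of formulas
$\gamma,\eta_1,\ldots,\eta_t$ on a finite non-empty set $V$ which satisfy the
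following, where $\eta=\eta_1 \wedge \ldots \wedge \eta_t$.
\begin{itemize}
\item[(G1)] For every literal $l$ on $V$, the formula $\gamma \wedge l$
fixes $V$.
\item[(G2)] The formula $\gamma \wedge \eta$ fixes $V$.
\item[(G3)] For every $i$ and every set $X$ of $b$ variables outside $V$, the
following formula is inert:
\begin{equation} \label{eq:chi}
\chi_i=\gamma \wedge (K(X,1) \otimes \eta_i) \wedge
\bigwedge_{i' \ne i} \eta_{i'} \;.
\end{equation}
\item[(G4)] Either every clause of $\gamma \wedge \eta$ has a positive
literal, or some clause of $\gamma$ has none.
\end{itemize}
The gadget is \emph{positive} if the first alternative in (G4) holds.
\end{definition}

\begin{proposition} \label{prop:blowup}
If $P$ has short derivations and a $(t,b)$-gadget, then
$$
\rho_P(n) \ge \left(\frac{3^b}{b+1}\right)^{(1-1/t)n/b} 2^{-O(\ln^2 n)} \;.
$$
If the gadget is positive, this is achieved by satisfiable formulas.
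\end{proposition}

\begin{proof}
Choose $1 \le k \le b$ so that $a=\binom{b}{k}2^k$ is as large as possible.
By the binomial theorem, $a \ge 3^b/(b+1)$. Let
$s=\lfloor (n-|V|)/(tb) \rfloor$ and take disjoint blocks $X_{i,j}$ of $b$ new
variables for $1 \le i \le t$ and $1 \le j \le s$. Let
$$
\delta_i=K(X_{i,1},k) \otimes \cdots \otimes K(X_{i,s},k), \qquad
\delta=\delta_1 \otimes \cdots \otimes \delta_t \;.
$$
With $N=a^s$, we have $|\delta_i|=N$ and $|\delta|=N^t$. Consider
$$
\phi^*=\gamma \wedge \bigwedge_{i=1}^t (\delta_i \otimes \eta_i), \qquad
\psi=\gamma \wedge (\delta \otimes \eta) \;.
$$
Then $|\phi^*|=O(N)$ and $\psi \preceq \phi^*$. If the gadget is positive, the
assignment $V$ satisfies both formulas.

Let us prove that the formulas are $P$-equivalent. Call a partial assignment
$\alpha$ \emph{active} if it sets a variable of $V$, or if it sets at least
$k$ variables in every block.

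Assume that $\alpha$ is not active, and let $X=X_{i,j}$ be a block with fewer
than $k$ variables set. Every clause of $\delta_i|_\alpha$ contains a literal
on $X$. Hence, $\psi|_\alpha \preceq \phi^*|_\alpha \preceq \chi_i$, and (G3)
gives $P(\phi^* \wedge \alpha)=P(\psi \wedge \alpha)=\alpha$.

Assume that $\alpha$ is active. Then both $\phi^* \wedge \alpha$ and
$\psi \wedge \alpha$ fix $V$. If $\alpha$ sets a variable of $V$, this follows
from (G1). Otherwise, $\alpha$ falsifies a clause of each $\delta_i$, both
simplified formulas contain $\gamma \wedge \eta$, and we use (G2). Now, if
$\alpha$ contains a negative literal on $V$, or if some clause of $\gamma$ has
no positive literal, then both formulas are refuted under $\alpha$. In the
remaining case, $\alpha \cup V$ satisfies all their clauses by (G4), and the
result of $P$ is $\alpha \cup V$ for both.

Let $\phi$ be a $P$-equivalent $P$-irredundant subformula of $\psi$. Let
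$\delta'$ be the set of the clauses of $\delta$ which are contained in some
clause of $\phi$, so that $|\phi| \ge |\delta'|$. Let $c$ be the constant from
the definition of short derivations and let $d=\lceil c \log_2 n \rceil$. We
claim that for every $D \in \delta$, there is $D' \in \delta'$ with
$|D' \setminus D| \le d$.

Assume that this fails for $D$. Let $\alpha$ consist of the negations of the
literals of $D$, and let $v \in V$. Since $\alpha$ is active, $P$ derives $v$
from $\phi|_\alpha$, and hence from some $\phi' \subseteq \phi|_\alpha$ of
size at most $n^c$. Every clause of $\phi' \setminus \gamma$ has more than $d$
literals on the unset variables of the blocks. A random assignment of these
variables leaves such a clause unsatisfied with probability less than
$n^{-c}$. Hence, some assignment $\beta$ of these variables gives
$\phi'|_\beta \subseteq \gamma$. The formula $\gamma$ is inert by (G3), so
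Lemma~\ref{lem:basic}(b) yields $v \in \beta$. This contradiction proves the
claim.

All clauses of $\delta$ have the same length, so
$|D' \setminus D|=|D \setminus D'|$. Therefore, a fixed $D'$ serves at most
$(2n+1)^{2d}$ clauses $D$, and
$$
\frac{|\phi|}{|\phi^*|} \ge \frac{N^t}{(2n+1)^{2d}\,O(N)}
=N^{t-1}\,2^{-O(\ln^2 n)} \;.
$$
Since $N=a^{n/(tb)-O(1)}$, the statement follows.
\end{proof}

\section{Existence of a gadget}
\label{sec:gadget}

In this section, $P$, $t$, and $\theta=C_1 \wedge \ldots \wedge C_m$ satisfy
the assumptions of Theorem~\ref{thm:short}, and $W$ is the set of the
variables of $\theta$. The base $\gamma$ has to be strong enough for (G1), but
it must not help $P$ to derive a literal from fewer than $t$ clauses of
$\theta$. We find it at the boundary of what $P$ can do, in a family of
formulas in which this boundary moves slowly.

If $\theta$ is satisfiable, we rename it so that each of its clauses has a
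positive literal, and we let $L(V,j)$ consist of the clauses of $K(V,j)$ which
have a positive literal. If $\theta$ is unsatisfiable, we let $L(V,j)=K(V,j)$.
By a \emph{copy} of a formula, we mean its image under a renaming which
preserves signs.

For $I \subseteq \{1,\ldots,m\}$, let $\theta_I=\{C_i \mid i \in I\}$,
regarded as a formula on the whole set $W$. Let $\sigma$ be a conjunction of
copies of all the formulas $\theta_I$ with $|I|<t$, placed on disjoint copies
of $W$. Let $p$ be the total number of variables in these copies of $W$. By
the assumption on $\theta$, the formula $\sigma$ implies no literal. Fix an
infinite sequence of disjoint copies of $\sigma$. Let $\sigma_q$ be the
conjunction of the first $q$ of them and let $V_q$ be the corresponding set of
$pq$ variables. Define
$$
\tau(q,j)=\sigma_q \wedge L(V_q,j) \;.
$$
The formula $\tau(q,1)$ fixes $V_q$ by (P4), while $\tau(q,j)=\sigma_q$ is
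inert for $j>pq$. Let $h(q)$ be the largest $j \ge 1$ such that $\tau(q,j)$
fixes $V_q$.

\begin{lemma} \label{lem:plateau}
For every $b \ge 1$, there are integers $q$, $q'$, $j$ such that
$2 \le j \le q$ and $q' \ge q+2+mbj$, the formula $\tau(q,j-1)$ fixes $V_q$,
and the formula $\tau(q',j)$ does not fix $V_{q'}$.
\end{lemma}

\begin{proof}
We first show that $h(q)=O(\ln q)$. Let $v \in V_q$. Since $P$ has short
derivations and is sound, some subformula of $\tau(q,h(q))$ of size at most
$(pq)^c$ implies $v$. Take a uniformly random model of $\sigma_q$ on $V_q$.
Its restrictions to the $q$ copies of $\sigma$ are independent. Every literal
on $V_q$ is true with probability at least $2^{-p}$, because $\sigma$ implies
no literal. A clause of length $h(q)$ meets at least $h(q)/p$ copies. If $v$
is false, then some clause of this length in the chosen subformula is false.
Hence,
$$
2^{-p} \le (pq)^c\,(1-2^{-p})^{h(q)/p}
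$$
which gives $h(q)=O(\ln q)$.

The integer sequence $h(i^2)$ is $O(\ln i)$, so $h((i+1)^2) \le h(i^2)$ for
infinitely many $i$. For such an $i$, let $q=i^2$, $q'=(i+1)^2$, and
$j=h(q)+1$. The two statements about fixing hold by the definition of $h$.
Since $j=O(\ln i)$ and $q'-q=2i+1$, the inequalities hold if $i$ is large.
\end{proof}

Fix $b$ and the numbers $q$, $q'$, $j$ from Lemma~\ref{lem:plateau}. For every
finite set $V \supseteq V_{q+1}$, let
$$
\gamma(V)=\sigma_{q+1} \wedge L(V,j) \;.
$$

\begin{lemma} \label{lem:base}
The formula $\gamma(V)$ satisfies (G1). Consequently, if a formula contains
$\gamma(V)$ and $P$ derives a literal on $V$ from it, then the formula
fixes $V$.
\end{lemma}

\begin{proof}
Let $l$ be a literal on $V$. Choose $q$ of the $q+1$ copies of $\sigma$ which
avoid the variable of $l$, and let $U$ be the set of their $pq$ variables. For
every $D \in L(U,j-1)$, the clause $D \cup \{\neg l\}$ belongs to $L(V,j)$.
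Hence, $\gamma(V)|_l$ contains a copy of $\tau(q,j-1)$ on $U$, and
$\gamma(V) \wedge l$ fixes $U$.

For each $v \in V \setminus U$, the formula $L(V,j)$ contains a clause
consisting of $v$ and $j-1$ negative literals on $U$, so $v$ is derived as
well. This proves (G1). The second statement follows from
Lemma~\ref{lem:basic}(b).
\end{proof}

We now add the clauses of $\theta$ to the base and weaken them for as long as
the rule can still use them.

\begin{proposition} \label{prop:gadget}
For every $b \ge 1$, there is a $(t,b)$-gadget for $P$. If $\theta$ is
satisfiable, the gadget can be chosen positive.
\end{proposition}

\begin{proof}
We may assume that $W$ is disjoint from $V_{q+1}$. Start with
$V=V_{q+1} \cup W$ and $\eta_i=\{C_i\}$ for $i=1,\ldots,m$. We modify these
objects while keeping two properties. First, all clauses of $\eta_i$ have the
same length and contain $C_i$. Second,
\begin{equation} \label{eq:invariant}
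\gamma(V) \wedge \eta_1 \wedge \ldots \wedge \eta_m \quad\mbox{fixes } V \;.
\end{equation}
At the beginning, (\ref{eq:invariant}) holds by Lemma~\ref{lem:base}, because
$P$ derives a literal on $W$ from $\theta$.

Call an index $i$ \emph{short} if the clauses of $\eta_i$ have length less
than $j$. Let $X$ be a set of $b$ variables outside $V$, and define $\chi_i$
by (\ref{eq:chi}) using $\gamma(V)$ and all $m$ current formulas $\eta_i$. By
(P2), whether $\chi_i$ is inert does not depend on the choice of $X$.

Assume that $\chi_i$ is not inert for some short $i$. Negating a variable
outside $V$ leaves $\chi_i$ unchanged, so by Lemma~\ref{lem:basic}(a), $P$
derives a literal on $V$ from $\chi_i$. Replace $\eta_i$ by
$K(X,1) \otimes \eta_i$ and $V$ by $V \cup X$. The new formula in
(\ref{eq:invariant}) contains $\chi_i$, so it fixes the new set $V$ by
Lemma~\ref{lem:base}. Each such step lengthens the clauses belonging to a
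short index. Hence, the process stops after at most $mj$ steps, having added
at most $mbj$ variables. At the end, $\chi_i$ is inert for every short $i$.

Let $I$ be the final set of short indices. We claim that $|I| \ge t$. For
$i \in I$, we have $\eta_i \preceq \{C_i\}$. For $i \notin I$, the clauses of
$\eta_i$ have length at least $j$, and they have a positive literal if
$\theta$ is satisfiable, so $\eta_i \preceq L(V,j)$. By (\ref{eq:invariant})
and (P3), the formula
\begin{equation} \label{eq:small}
\sigma_{q+1} \wedge \theta_I \wedge L(V,j)
\end{equation}
fixes $V$. If $|I|<t$, then $\tau(q',j)$ contains a copy of (\ref{eq:small}).
To obtain it, keep $V_{q+1}$ in place, map $W$ to the variables of the copy of
$\theta_I$ inside the $(q+2)$-nd copy of $\sigma$, and map the added variables
injectively into the remaining $q'-q-2 \ge mbj$ copies. Thus $P$ derives a
literal on $V_{q'}$ from $\tau(q',j)$. This formula contains $\gamma(V_{q'})$,
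so it fixes $V_{q'}$ by Lemma~\ref{lem:base}. This contradicts
Lemma~\ref{lem:plateau} and proves the claim.

Keep $t$ of the formulas $\eta_i$ with short indices, and let $\gamma$ be the
conjunction of $\gamma(V)$ and all the other formulas $\eta_i$. Condition (G1)
follows from Lemma~\ref{lem:base}, (G2) is (\ref{eq:invariant}), and (G3)
holds because the process has stopped. If $\theta$ is satisfiable, every
clause used has a positive literal. Otherwise, $\gamma$ contains $K(V,j)$ and
hence a clause with no positive literal. This gives (G4).
\end{proof}

\section{Proof of the results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $P \ne \UCP$. The lower bound follows from
Proposition~\ref{prop:conflict} if $P$ has a symmetric conflict, and from
Proposition~\ref{prop:no-conflict} otherwise. On the other hand,
$\rho_{\UCP}(n)=O(n^2)$ by \cite{Sav23}, or by Proposition~\ref{prop:upper}
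with $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
By Propositions~\ref{prop:gadget} and~\ref{prop:blowup}, for every $b \ge 1$
we have
$$
\liminf_{n \to \infty} \frac{\log_3 \rho_P(n)}{n} \ge
\left(1-\frac{1}{t}\right)\left(1-\frac{\log_3(b+1)}{b}\right) \;.
$$
The right-hand side tends to $1-1/t$ as $b \to \infty$. If $\theta$ is
satisfiable, all the gadgets are positive and the formulas are satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $t \ge 2$, consider the satisfiable formula with $t$ clauses
$$
\theta=(a \vee u_1) \wedge (\neg u_1 \vee u_2) \wedge \ldots \wedge
(\neg u_{t-2} \vee u_{t-1}) \wedge (\neg u_{t-1} \vee a) \;.
$$
Each of the rules $R_t$, $r_k$, and $\Res_w$ derives $a$ from $\theta$. The
formula is satisfied whenever $a=1$ and all $u_i$ are equal, so it implies no
other literal. If the $i$-th clause is removed, the remaining clauses are
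satisfied by setting $u_1,\ldots,u_{i-1}$ to $1$ and all other variables,
including $a$, to $0$. Hence, no proper subformula of $\theta$ implies a
literal.

The three rules have short derivations, so Theorem~\ref{thm:short} gives the
lower bound $3^{(1-1/t)n-o(n)}$ for each of them, using satisfiable formulas.
For $R_t$, the matching upper bound is Proposition~\ref{prop:upper}. For $r_k$
and $\Res_w$, the lower bound holds for every $t$, and the upper bound is
$3^n$.
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

Among the propagation rules of Definition~\ref{def:rule}, the polynomial
relation between irredundant and smallest formulas holds only for UCP. For
every other rule, the largest ratio of the two sizes is $\Omega(2^{n/4})$
(Theorem~\ref{thm:unique}). For such rules with short derivations, the
smallest possible base of the exponential is $\sqrt{3}$
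(Theorems~\ref{thm:short} and~\ref{thm:exact}). Without this assumption, we
only know that the best general base lies between $2^{1/4}$ and $\sqrt{3}$.

Our equivalence compares the literals which a rule derives. Resolution of a
bounded width also derives longer clauses, and one could require these to be
preserved as well. The lower bounds above do not address this finer
equivalence, and it would be interesting to determine the corresponding ratio
as a function of the width.

\end{document}
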